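\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{deff}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\TI}{\mathrm{TI}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\tr}{tr}

\title{Information Rates for Data-Driven Linear Stabilization\\ of Systems with a Long Input Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much information about an unknown plant $x_{t+1}=Ax_t+Bu_{t-d}$ is needed to select a stabilizing linear controller that measures the state. The state dimension $n$ and the input dimension are arbitrary but fixed, and the known delay $d$ tends to infinity. If all linear time-varying controllers are admitted, the answer is $h(A)=\sum_i\log^+|\lambda_i(A)|$ nats per step of delay. For time-invariant controllers of any order, it is $h(A)+n\log^+\rho(A)$, where $\rho$ is the spectral radius. Averaged over a prior with a density, these rates give the least mutual information between plant and data that permits stabilization with probability tending to one. Maximized over a full-dimensional compact set of stabilizable plants whose eigenvalues of modulus at least one are simple, they give the growth exponent of the smallest controller bank covering the set. The lower bounds apply to every experiment and design algorithm, and a suitable encoding of the plant attains them. The key tool is a new degree-independent volume inequality for products of polynomials.
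\end{abstract}

\section{Introduction}

The informativity approach to data-driven control asks whether one controller meets a specification for all plants that explain the recorded data~\cite{vW20,vW22}. Ayaka, Namba, and Takaba~\cite{ANT} developed this approach for a plant with a known input delay. They obtained a linear matrix inequality (LMI) whose solution yields an augmented state feedback with a guaranteed linear quadratic (LQ) cost. In their example, the guaranteed cost diverges at a finite noise level.

Such a test does not say how much the data must reveal about the plant. Nor does it say whether a failure is due to the Lyapunov certificate, to the controller structure, or to the delay itself. These questions matter most for an unstable plant with a long delay, where model errors are amplified before any correction arrives.

In this paper, we measure informativity in nats and find the required amount to first order in the delay $d$. For a plant with $n$ measured states and any number of inputs, the amount per step of delay is
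\begin{equation}\label{eq:rates}
E_{\TV}=h(A):=\sum_{i=1}^n\log^+|\lambda_i(A)|,
\qquad
E_{\TI}=h(A)+n\log^+\rho(A)
\end{equation}
for linear time-varying and linear time-invariant controllers, respectively. Here $\log^+=\max(\log,0)$. Theorem~\ref{thm:main} proves this on average for every prior with a density. It also proves it in the worst case over full-dimensional compact sets of stabilizable plants whose eigenvalues of modulus at least one are simple.

Several lines of work are related. The data-rate theorem~\cite{NE,TM} says that a known plant requires $h(A)$ nats per time step about its \emph{state}. In our problem the state is measured exactly, and the information concerns the \emph{model}. Information measures for model uncertainty go back to Zames~\cite{Zames}; see also~\cite{Rag}. Han, Kostina, and Hassibi~\cite{HKH} found the order of the number of bits needed for optimal regret in online LQ control without delay.

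Finite controller coverings are a standard ingredient of switching adaptive control~\cite{And}, and Preiss and Sukhatme~\cite{PS} studied their size for sub-optimal LQ control. Using such a covering, Shakouri, Heidema, and van Waarde~\cite{SHW} showed that one \emph{nonlinear} dynamic controller stabilizes any compact set of stabilizable plants, while one linear time-invariant controller may not. Their positive result applies to the augmented state equation of a delay system. Hence \eqref{eq:rates} is the price of linearity.

Exact noise limits are known for scalar delay-free experiments~\cite{PD}. Sample-size lower bounds have been derived from pairs of similar plants with no common static or time-invariant stabilizer~\cite{Tsi,Zeng,ZOS}. That method cannot treat time-varying controllers, since periodic feedback stabilizes any finite family of stabilizable plants~\cite{KPT}. We bound instead the \emph{volume} of the set of plants that one controller stabilizes. To our knowledge, neither rate in \eqref{eq:rates} has been established before.

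The contributions are as follows. Firstly, we prove lower bounds that need no common Lyapunov function and no restriction on the order, gain, period, or decay rate of the controller. Secondly, we match them by explicit designs. In particular, the augmented state feedback used in~\cite{ANT} is rate-optimal among all time-invariant controllers, while periodic feedback needs at most half that rate. Thirdly, we prove a volume inequality for products of polynomials that makes the contributions of different unstable modes add up.

Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:model} gives the designs. Section~\ref{sec:data} derives the lower bounds and the main theorem. Section~\ref{sec:example} evaluates the rates for the plant of~\cite{ANT}, and Section~\ref{sec:conclusion} concludes. The polynomial inequalities are proved in the appendices.

\section{Problem Formulation}\label{sec:problem}

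\subsection{Data-based System Description}

Consider the system
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+Bu_{t-d},\qquad x_t\in\R^n,\quad u_t\in\R^m,
\end{equation}
with unknown parameter $\theta=(A,B)$.

\begin{ass}\label{ass:1}
The dimensions $n,m$ and the delay $d\ge1$ are known. In closed loop, the state is measured exactly.
\end{ass}

In~\cite{ANT}, the data $\D=(X_+,X_-,U_-^d)$ satisfy $X_+=AX_-+BU_-^d+W_-$, where the noise $W_-$ lies in a known bounded matrix ellipsoid. Let $\Sigma_\D$ be the set of pairs $(A,B)$ for which such a noise exists. For given data matrices, this set does not depend on $d$. It is a compact convex body if $X_-$ and $U_-^d$, stacked, have full row rank and some model satisfies the noise bound strictly.

We also consider a probabilistic description, in which $\theta$ has a prior law and $\D$ is any random element jointly distributed with $\theta$. This covers arbitrary noise laws and adaptive experiments.

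\begin{deff}
A plant is \emph{regular} if it is stabilizable and every eigenvalue of $A$ with $|\lambda|\ge1$ is algebraically simple.
\end{deff}

The regular plants form an open set whose complement has measure zero.

\subsection{Minimum Information Problem}

A linear controller $K$ has the form
\begin{equation}\label{eq:controller}
\xi_{t+1}=A^c_t\xi_t+B^c_tx_t,\qquad u_t=C^c_t\xi_t+D^c_tx_t.
\end{equation}
In the class $\TV$, the real matrices in \eqref{eq:controller} are arbitrary, and the finite dimension of $\xi_t$ may grow with $t$. In the class $\TI$, they are constant. Augmented state feedback, which is a static function of $x_t,u_{t-1},\dots,u_{t-d}$, belongs to $\TI$.

We say that $K$ stabilizes $\theta$ if $|x_t|+|u_t|+|\xi_t|\to0$ for every initial state, past input, and $\xi_0$. The Borel set of these plants is denoted by $\Sigma_{d,K}$.

\begin{deff}
For a given controller class, $N_d(\Sigma)$ is the least number of controllers $K_j$ in the class such that $\Sigma\subseteq\bigcup_j\Sigma_{d,K_j}$.
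\end{deff}

The data are informative for stabilization exactly when $N_d(\Sigma_\D)=1$. In general, $\log N_d(\Sigma_\D)$ is the number of nats that they lack. The problem is to find the growth of this number with $d$. Its probabilistic counterpart is to find the least mutual information $I(\theta;\D)$ that permits stabilization with high probability.

We write $E(\theta)$ for the rate in \eqref{eq:rates} belonging to the class under discussion. It is continuous in $\theta$. The letters $C,c$ denote positive constants, which may change from line to line. They may depend on a fixed neighborhood of plants and on a tolerance $\eta$, but not on $d$ or on the controller. The norm of a polynomial is the largest modulus of its coefficients.

\section{Model-Based Synthesis with Finite Information}\label{sec:model}

In this section, the plant is available, and we seek a short description of a stabilizing controller.

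\begin{lemma}\label{lem:upper}
Let $\theta_0$ be regular and $\eta>0$. For either class, $\theta_0$ has a neighborhood $U$ such that $N_d(U)\le e^{d(E(\theta_0)+\eta)}$ for all large $d$. The controllers can be chosen periodic in the class $\TV$, and as augmented state feedbacks in the class $\TI$.
\end{lemma}

\begin{proof}
It suffices to obtain $O(\eta)$ in place of $\eta$. Let $\lambda_1,\dots,\lambda_\nu$ be the eigenvalues of modulus at least one at $\theta_0$. If $\nu=0$, use the zero controller. Otherwise, these eigenvalues and their rank-one spectral projectors $\Pi_i$ extend continuously to a small compact ball $U$, on which the other eigenvalues stay inside the unit disc. By stabilizability, we can choose real vectors $q,a$ and shrink $U$ so that
\[
\mu_i:=a^\top\Pi_ib\ne0\ \text{ on }U,\qquad b:=Bq.
\]
We apply $u_t=q\tilde u_t$ with scalar $\tilde u_t$. Put $\Lambda_i=\max_U|\lambda_i|$ and $\Lambda=\max_i\Lambda_i$. Quantities attached to conjugate eigenvalues are always chosen conjugate, so all controllers are real.

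\medskip
\noindent(Periodic feedback)
Take polynomials $\pi_i$ of degree less than $n$ with $\pi_i(A)=\Pi_i$ at $\theta_0$. The number $\delta=\max_{i,U}\|\pi_i(A)-\Pi_i\|$ tends to zero as $U$ shrinks. Let $j=\lceil\eta d\rceil$, $\ell=n(2j+1)$, $\tau=d+2\ell+1$, and
\[
\phi_i=\sum_{s=j+1}^{2j+1}\binom{2j+1}{s}\pi_i^s(1-\pi_i)^{2j+1-s},
\qquad \phi_i(z)=:\sum_{s=0}^{\ell}\phi_{is}z^s.
\]
Each term of $\phi_i$ contains $\pi_i^{j+1}$, and each term of the complementary sum $1-\phi_i$ contains $(1-\pi_i)^{j+1}$. Use these facts on the kernel and the range of $\Pi_i$, respectively. They give $\|\phi_i(A)-\Pi_i\|\le(C\delta)^{j+1}$, where $C$ stays bounded as $U$ shrinks. Fix $U$ so small that $\Lambda^\tau(C\delta)^{j+1}\to0$.

The controller has period $\tau$ and parameters $g_1,\dots,g_\nu$. With time counted from the start of a period, it records $a^\top x_0,\dots,a^\top x_\ell$ and applies
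\[
\tilde u_{2\ell-s}=-\sum_{i=1}^\nu g_i\phi_{is}\sum_{t=0}^{\ell}\phi_{it}\,a^\top x_t,\qquad 0\le s\le\ell.
\]
All other inputs are zero, and the memory is cleared after each period. From the second period on, the delay line is empty at the start. Hence $x_\tau=\mathcal Mx_0$, where
\[
\mathcal M=A^\tau-\sum_ig_i\phi_i(A)ba^\top\phi_i(A)
=\sum_i(\lambda_i^\tau-g_i\mu_i)\Pi_i+o(1)
\]
uniformly on $U$ for $|g_i|\le C\Lambda_i^\tau$. Thus $\|\mathcal M\|\le1/2$ for large $d$ if $g_i$ is $\lambda_i^\tau/\mu_i$ rounded to a small \emph{fixed} accuracy. There are at most $C\prod_i\Lambda_i^\tau$ rounded tuples, which gives the rate $E_{\TV}$.

\medskip
\noindent(Augmented state feedback)
Let $\alpha_i$ be the value at $\theta_0$ of $-\lambda_i^\nu/\prod_{j\le\nu,\,j\ne i}(\lambda_i-\lambda_j)$. Keeping these constants fixed, define $k(\theta)=\sum_i\alpha_ia^\top\Pi_i/\mu_i$. At $\theta_0$,
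\[
1-k(zI-A)^{-1}b=z^\nu\Big/\prod_{i\le\nu}(z-\lambda_i).
\]
Thus $A+bk$ is Schur stable on $U$, after shrinking $U$. The predictor feedback~\cite{MO} $\tilde u_t=kp_t$, with $p_t=x_{t+d}$, reads
\begin{equation}\label{eq:predictor}
\tilde u_t=K_0x_t+\sum_{j=1}^dK_j\tilde u_{t-j},\qquad
K_0=kA^d,\qquad K_j=kA^{j-1}b=\sum_i\alpha_i\lambda_i^{j-1}.
\end{equation}

Suppose that we use gains $\hat K_j$ with $\sum_{j=0}^d|\hat K_j-K_j|\le\eps$. After $d$ steps, the controller memory agrees with the delay line, so assume this from time zero. Then $\tilde u_t=kp_t+\delta_t$ and $p_{t+1}=(A+bk)p_t+b\delta_t$, where $\delta_t$ is caused by the gain error. Put $J_0=\sum_{t=0}^d|x_t|^2+\sum_{t=-d}^{-1}|\tilde u_t|^2$. On every finite horizon, the $\ell^2$ norms satisfy
\[
\|p\|+\|\tilde u\|\le C_1\bigl(\sqrt{J_0}+\|\delta\|\bigr),\qquad
\|\delta\|\le\eps\bigl(\|p\|+\|\tilde u\|+2\sqrt{J_0}\bigr).
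\]
With $\eps=1/(2C_1)$, the loop is therefore stable, and
\begin{equation}\label{eq:cost}
\sum_{t\ge0}\bigl(|x_t|^2+|u_t|^2\bigr)\le CJ_0.
\end{equation}

Now partition $U$ by rounding $K_0$ to accuracy $c$ and each $\lambda_i$ to accuracy $cd^{-2}\Lambda_i^{-d}$. For small $c$, the controller \eqref{eq:predictor} of any plant in a cell stabilizes the whole cell. Since $K_0$ has $n$ entries of size at most $C\Lambda^d$, there are at most $Cd^{2n}\Lambda^{nd}\prod_i\Lambda_i^d$ cells. This gives the rate $E_{\TI}$.
\end{proof}

\begin{remark}\label{rem:LQ}
No controller can influence $x_0,\dots,x_d$. Hence, for zero past inputs and memory, \eqref{eq:cost} shows that the time-invariant design has an LQ cost within a factor independent of $d$ of the model-based optimum.
\end{remark}

\section{Limits of Data-Driven Synthesis}\label{sec:data}

We now show that these designs cannot be improved at first order in $d$.

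\subsection{Polynomial Inequalities}

Let $\Gamma=L\R^n$ with $L\in\C^{n\times n}$ invertible, and let $Q\subset\Gamma$ be a box. Volume on $\Gamma$ is $n$-dimensional. We use the Remez inequality of Brudnyi and Ganzburg~\cite{BG}, valid in every dimension: for a polynomial $F$ of degree at most $D$ and a measurable $S\subseteq Q$ of positive volume,
\begin{equation}\label{eq:remez}
\sup_Q|F|\le(C/\vol S)^D\sup_S|F|.
\end{equation}
See also~\cite{BJZ}. For a product of $n$ polynomials, \eqref{eq:remez} would give only the exponent $1/n$ in the next lemma.

\begin{lemma}[Product inequality]\label{lem:product}
For every $\eta\in(0,1)$ there is $C=C(Q,\eta)$ with the following property. Let $P_1,\dots,P_n$ be polynomials on $\C^n$ of degree at most $\ell$, where $\ell\ge1$, and let $P_i=1$ on the hyperplane $z_i=0$. Then
\[
\vol\{z\in Q:|P_1(z)\cdots P_n(z)|\le\eps^\ell\}\le C\eps^{1-\eta},\qquad 0<\eps\le1.
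\]
\end{lemma}

The independence of $C$ from $\ell$ is what allows arbitrary time variation. For time-invariant controllers, we need a companion result.

\begin{lemma}\label{lem:bilinear}
Given $\eta\in(0,1)$, $b_0\ge1$, and a degree $D$, there are $C,\delta_0>0$ with the following property. Let
\begin{equation}\label{eq:bilinear}
g_l(s,z)=\sum_{i=1}^n\bigl(M_{li}s_iz_i+M'_{li}s_i+M''_{li}z_i\bigr)+m_l,\qquad l=1,\dots,n,
\end{equation}
satisfy $\|g_l\|\le b_0$ and $|\det M|\ge1/b_0$. If $\deg F\le D$ and $\|F-g_1\cdots g_n\|\le\delta_0$, then
\[
\vol\{(s,z)\in Q^2:|F(s,z)|\le\eps\}\le C\eps^{1-\eta},\qquad 0<\eps\le1.
\]
\end{lemma}

\begin{proof}[Proof of Lemmas~\ref{lem:product} and~\ref{lem:bilinear}]
See Appendices~\ref{app:A} and~\ref{app:B}.
\end{proof}

\subsection{Volume of the Stabilized Set}

\begin{lemma}\label{lem:lower}
Let $\theta_0$ be controllable with distinct eigenvalues, and let $\eta>0$. For either class, $\theta_0$ has a neighborhood $U$ such that, for all large $d$,
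\[
\sup_K\vol(\Sigma_{d,K}\cap U)\le e^{-d(E(\theta_0)-\eta)}.
\]
\end{lemma}

\begin{proof}
Again, it suffices to obtain $O(\eta)$ for small $\eta$. Let $h,\rho$ denote the values at $\theta_0$. We may assume $\rho>1$. Let $\mathcal I$ index the eigenvalues outside the unit circle at $\theta_0$, with $|\lambda_1|=\rho$ there.

Write $A=V\operatorname{diag}(\lambda)V^{-1}$ and $B=V\beta$, where $V$ has columns $V_i$ and $\beta$ has rows $\beta_i\ne0$. Let $\Gamma\subset\C^n$ consist of the vectors with the same pattern of real and conjugate entries as $\lambda$. We take $\omega=(\lambda,V,\beta)$ in a small box $\Omega\subset\Gamma^{1+n+m}$ centered at a representation of $\theta_0$. The map $\omega\mapsto\theta$ is a submersion, since simple eigenvalues and their eigenvectors can be chosen smoothly. It therefore suffices to bound the volume $v$ of the set $S\subseteq\Omega$ stabilized by $K$.

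\medskip
\noindent(Time-varying controllers)
Use coordinates $\beta_i=z_i\hat\beta_i$, where a fixed entry of $\hat\beta_i$ equals one. Fix $\lambda,V,\hat\beta$, and set the past inputs and $\xi_0$ to zero. By induction, $x_t$, $u_t$, and $\xi_{t+1}$ are polynomials in $z$ of degree at most $\lfloor t/(d+1)\rfloor$. Indeed, only the term $Bu_{t-d}$ raises the degree.

Put $t=\ell(d+1)$. For $i\in\mathcal I$, start from $x_0=V_i$, extending the loop by complex linearity, and define
\[
P_i(z)=\lambda_i^{-t}(V^{-1}x_t)_i.
\]
For the other $i$, put $P_i=1$. If $z_i=0$, the input does not reach mode $i$, so $P_i=1$. At a stabilized point $z$,
\[
|P_1(z)\cdots P_n(z)|\le\eps^\ell\ \text{ for all large }\ell,\qquad
\eps=\prod_{i\in\mathcal I}|\lambda_i|^{-(d+1)}.
\]
By Lemma~\ref{lem:product} and Fatou's lemma, these points have volume at most $C\eps^{1-\eta}$. For small $\Omega$, integration over the other coordinates gives $v\le e^{-d(h-O(\eta))}$.

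\medskip
\noindent(Time-invariant controllers)
We may assume $v\ge e^{-dE(\theta_0)}$. We first confine the eigenvalues, which accounts for $h$. We then bound the volume for fixed eigenvalues, which accounts for $n\log\rho$.

\emph{Step 1: comparison of closed loops.}
Let $\zeta$ be the backward-shift variable. Let $\tilde K(\zeta)=O(\zeta^d)$ be the transfer function of the controller followed by the delay, and put
\[
G_\omega(\zeta)=\sum_i\frac{\zeta}{1-\lambda_i\zeta}V_i\beta_i.
\]
The closed-loop matrix $\mathcal A_{cl}$ satisfies
\begin{equation}\label{eq:char}
f_\omega(\zeta):=\det(I-\zeta\mathcal A_{cl})
=\det(I-\zeta A^c)\,\det(I-\tilde KG_\omega)\prod_i(1-\lambda_i\zeta).
\end{equation}
In the state coordinates $V^{-1}x$, the parameter $\omega$ enters affinely and only in $n$ rows and $n$ columns of $\mathcal A_{cl}$. Hence $f_\omega(\zeta)$ has degree at most $2n$ in $\omega$. Moreover, $f_\omega(0)=1$, and $f_\omega$ has no zero in $|\zeta|\le1$ when $\omega\in S$.

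For $|\zeta|=1$, put $Y(\omega,\zeta)=\log\bigl(\max_\Omega|f_\cdot(\zeta)|/|f_\omega(\zeta)|\bigr)\ge0$. By \eqref{eq:remez}, the set where $Y(\cdot,\zeta)>y$ has volume at most $Ce^{-y/(2n)}$. The mean of $Y(\cdot,\zeta)$ over $S$ is thus at most $C(1+\log^+(1/v))\le Cd$. By Markov's inequality, there is $S'\subseteq S$ of volume at least $v/2$ on which the integral of $Y$ over the unit circle is at most $Cd$.

For $\omega,\omega'\in S'$, the function $\log|f_\omega/f_{\omega'}|$ then has $L^1$ norm at most $Cd$ on the circle. Taking Fourier coefficients, we obtain
\begin{equation}\label{eq:taylor}
\log\frac{f_\omega(\zeta)}{f_{\omega'}(\zeta)}=\sum_{j\ge1}c_j\zeta^j,\qquad |c_j|\le Cd.
\end{equation}

\emph{Step 2: the eigenvalues.}
By \eqref{eq:char}, $c_j=-\sum_i(\lambda_i^j-\lambda_i'^{\,j})/j$ for $j\le d$. Thus $|\sum_i(\lambda_i^j-\lambda_i'^{\,j})|\le Cd^2$ for these $j$. Combine these inequalities using the coefficients of
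\[
z^{d-2n}\prod_j(z-\lambda_j')\prod_{j\ne i}(z-\lambda_j).
\]
Since different eigenvalues are uniformly separated on $\Omega$, this gives $|\lambda_i|^{d-2n}|\lambda_i-\lambda_i'|\le Cd^2$. For small $\Omega$ and large $d$, the vectors $\lambda$ occurring in $S'$ therefore lie in a set of volume at most $e^{-d(h-\eta)}$.

\emph{Step 3: a level set of the closed-loop gain.}
Fix $\omega'\in S'$, and consider only the $\omega$ with the same $\lambda$. Put $G'=G_{\omega'}$, $R=(I-\tilde KG')^{-1}\tilde K$, and $\bar r=e^\eta/\rho<1$. Now $c_1=\dots=c_d=0$, so \eqref{eq:char} and \eqref{eq:taylor} give
\begin{equation}\label{eq:small}
\bigl|1-\det\bigl(I-R(G_\omega-G')\bigr)\bigr|
=\Bigl|1-\frac{f_\omega}{f_{\omega'}}\Bigr|\le Cd|\zeta|^d,
\qquad \omega\in S',\ |\zeta|\le\bar r.
\end{equation}

Both $R$ and $G'+G'RG'$ are transfer functions of a stable closed loop, so they are holomorphic in the unit disc. The residue of $G'$ at $1/\lambda_1$ is $-V_1'\beta_1'/\lambda_1^2$, which is bounded away from zero. Integrate $G'+G'RG'$ over a small fixed circle that lies in $|\zeta|<e^{\eta/2}/\rho$ and encloses only this pole of $G'$. It follows that $\|R\|\ge c$ somewhere on that circle. Since $R(0)=0$, for large $d$ there is a radius $r$ with
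\[
0<r<e^{\eta/2}/\rho,\qquad \max_{|\zeta|=r}\|R(\zeta)\|=1/d.
\]

Put $r_*=\rho^{-2n^2}$, and suppose first that $r>r_*$. The annulus $r\le|\zeta|\le\bar r$ then contains $2n$ points with $\|R\|=1/d$ at mutual distances at least $c$. Indeed, if each concentric circle in the annulus meets this level set, use equally spaced circles. Otherwise, the maximum principle and continuity give $\|R\|>1/d$ on one whole circle. Then every ray meets the level set in the annulus, and we use equally spaced rays. At most $n$ of these points are within $c/3$ of a pole $1/\lambda_i$. Keep $n$ of the others, and call them $\zeta_1,\dots,\zeta_n$.

\emph{Step 4: the volume for fixed eigenvalues.}
There are real unit vectors $q,a$ with $d\,|q^\top R(\zeta_l)a|\ge c$ for all $l$. This follows by compactness, since a product of nonzero bilinear forms cannot vanish on all real vectors. Slice the $(V,\beta)$ space by the parallel affine subspaces
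\[
(V_i+z_ia,\ \beta_i+s_iq^\top)_{i=1}^n,\qquad (s,z)\in\Gamma^2.
\]
On each slice, define polynomials of degree at most $2n$ by
\[
\hat g_l=d\bigl[1-\det\bigl(I-R(G_\omega-G')\bigr)\bigr](\zeta_l)
=\tr\bigl[d\,R(G_\omega-G')\bigr](\zeta_l)+O(1/d).
\]
The error is measured in the coefficient norm. The trace has the form \eqref{eq:bilinear} with bounded coefficients, and
\[
M_{li}=\frac{d\,q^\top R(\zeta_l)a\,\zeta_l}{1-\lambda_i\zeta_l}.
\]
Cauchy's determinant formula gives $|\det M|\ge c$. Apply Lemma~\ref{lem:bilinear} to $F=\prod_l\hat g_l$, use \eqref{eq:small}, and integrate over the slices. The section of $S'$ at $\lambda$ has volume at most $C(d^2\bar r^{\,d})^{n(1-\eta)}$.

If $r\le r_*$, use just one point $\zeta_1$ with $|\zeta_1|=r$ and $\|R(\zeta_1)\|=1/d$, and define the slices in the same way. Since $G_\omega-G'=O(\zeta)$, the coefficient of $s_1z_1$ in $\hat g_1/\zeta_1$ is bounded away from zero. On $S'$, this polynomial has modulus at most $Cd^2r_*^{d-1}$. By \eqref{eq:remez}, the section has volume at most $Cd\rho^{-nd}$.

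In both cases, Step 2 and Fubini's theorem give $v\le e^{-d(h+n\log\rho-O(\eta))}$.
\end{proof}

\subsection{Information Rates}

Lemmas~\ref{lem:upper} and~\ref{lem:lower} have matching exponents, and together they yield the main result.

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass:1}, fix $n,m$ and one of the classes $\TV$ and $\TI$. Let $E$ be its rate in \eqref{eq:rates}.
\begin{itemize}
\item[(a)] If a nonempty compact set $\Sigma$ of regular plants is the closure of its interior, then
\[
\lim_{d\to\infty}\frac1d\log N_d(\Sigma)=\max_{\theta\in\Sigma}E(\theta).
\]
\item[(b)] Let $\theta$ have a fixed law $\mathbb P$ with a Lebesgue density, and let $\bar E>0$. As $d\to\infty$, the supremum of $\mathbb P(\bigcup_j\Sigma_{d,K_j})$ over banks of at most $e^{d\bar E}$ controllers converges to $\mathbb P\{E(\theta)\le\bar E\}$.
\item[(c)] Suppose in addition that $\int E\,d\mathbb P<\infty$. For each $d$, let a controller be selected measurably from arbitrary data $\D_d$. If it stabilizes $\theta$ with probability tending to one, then
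\[
\liminf_{d\to\infty}\frac1dI(\theta;\D_d)\ge\int E\,d\mathbb P.
\]
There is such a design, with $\D_d$ a finite-valued function of $\theta$, for which $I(\theta;\D_d)/d$ converges to the right-hand side.
\end{itemize}
\end{thm}

\begin{proof}
(a) Lemma~\ref{lem:upper} and a finite subcover give the upper bound. For the lower bound, choose a controllable interior point with distinct eigenvalues at which $E$ is nearly maximal. Divide $\vol(U\cap\Sigma)$ by the bound of Lemma~\ref{lem:lower}.

(b) Choose a compact set $W$ of controllable plants with distinct eigenvalues such that $\mathbb P(W)>1-\eta$ and the density is bounded on $W$. Split $W$ into finitely many Borel cells $W_j$, each inside a neighborhood to which both lemmas apply. Let $E_j$ be the rate at its center. We may assume $|E-E_j|\le\eta$ on $W_j$. For large $d$,
\begin{equation}\label{eq:cells}
N_d(W_j)\le e^{d(E_j+\eta)},\qquad
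\sup_K\mathbb P(W_j\cap\Sigma_{d,K})\le Ce^{-d(E_j-\eta)}.
\end{equation}
Thus a bank of size $e^{d\bar E}$ can cover all cells with $E_j\le\bar E-2\eta$. Any such bank covers only a vanishing probability in the cells with $E_j\ge\bar E+2\eta$. Let $\eta\to0$. The set $\{E=\bar E\}$ is null, because it meets each ray $\{(sA,B):s>0\}$ at most once.

(c) Choose $W$ so that also $\int_{W^c}E\,d\mathbb P\le\eta$. Define $\psi(\theta,\D_d)=d\max(E_j-\eta,0)$ if $\theta\in W_j$ is stabilized by the selected controller, and $\psi=0$ otherwise. By \eqref{eq:cells}, the mean of $e^\psi$ under the product of the marginal laws is at most $C$. The Donsker--Varadhan inequality gives $I(\theta;\D_d)\ge\mathbb E\psi-\log C$, with the expectation under the joint law. Since the failure probability vanishes, the lower limit of $I/d$ is at least $\int E\,d\mathbb P-3\eta$.

Conversely, let $\D_d$ name the cell and a stabilizing controller from its bank, with one extra symbol for $\theta\notin W$. This succeeds with probability at least $1-\eta$. Its entropy is at most $C+d(\int E\,d\mathbb P+2\eta)$. Let $\eta$ decrease to zero slowly enough as $d\to\infty$.
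\end{proof}

\begin{remark}
If $\Sigma_\D$ is a convex body of regular plants, part (a) says that the data lack $d\max_{\Sigma_\D}E+o(d)$ nats. The lower bounds also apply to sub-optimal LQ control at any performance level, since that specification includes stability. No replacement for the LMI of~\cite{ANT} can evade them while returning a controller of the same class.
\end{remark}

\begin{remark}
Suppose that an experiment records $T$ state samples with $b_s$ bits each, and chooses its inputs from earlier records and independent randomness. Then $I(\theta;\D)\le Tb_s\log2$. By part (c), reliable stabilization needs $Tb_s\log2\ge d\int E\,d\mathbb P-o(d)$, whatever the input amplitude or noise level.
\end{remark}

\section{Numerical Example}\label{sec:example}

The plant studied in~\cite{ANT} is
\[
A=\begin{bmatrix}1.3&0.5\\0&1.2\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\end{bmatrix}.
\]
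It is regular. With $q=1$ and $a=[1\ \ 0]^\top$, we have $(\mu_1,\mu_2)=(6,-5)$ and $(\alpha_1,\alpha_2)=(-16.9,14.4)$. The periodic design stores only the two numbers $1.3^\tau/6$ and $-1.2^\tau/5$, to a fixed absolute accuracy. The time-invariant design stores
\[
K_0=-\tfrac{16.9}{6}\,1.3^d\,[1\ \ 5]+14.4\cdot1.2^d\,[0\ \ 1]
\]
to a fixed absolute accuracy, together with the two eigenvalues.

Table~\ref{tab:rates} lists the resulting rates in a shrinking neighborhood of this plant, and compares them with rounding the model itself. The entries are asymptotic slopes and give no estimate at the delay $d=4$ used in~\cite{ANT}.

\begin{table}[ht]
\centering
\caption{Bits per step of delay}\label{tab:rates}
\begin{tabular}{lcc}
\hline
Description & Formula & Value\\
\hline
Optimal time-varying design & $\log_21.56$ & $0.642$\\
Optimal time-invariant design & $\log_21.56+2\log_21.3$ & $1.399$\\
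All entries of $(A,B)$ to accuracy $1.3^{-d}$ & $6\log_21.3$ & $2.271$\\
\hline
\end{tabular}
\end{table}

\section{Concluding Remarks}\label{sec:conclusion}

We have found the model information needed for linear stabilization under a long known input delay, in the three senses of Theorem~\ref{thm:main}. Each step of delay costs $h(A)$ nats, and time invariance adds $n\log^+\rho(A)$ nats. Neither rate depends on the number of inputs.

Three questions remain. We have not determined the worst-case rate at repeated unstable eigenvalues, or the size of the $o(d)$ terms. Also, the rates are attained by encoding the plant, and it is open how closely an uncompressed noisy experiment can approach them.

\appendix

\section{Bounded Degrees and Proof of Lemma~\ref{lem:bilinear}}\label{app:A}

We treat two families of polynomials $F$ in $N$ variables. Each comes with an integer $k$ and a number $\kappa\ne0$.
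\begin{itemize}
\item[(I)] $N=n$, $k$ is fixed, $F=\prod_{i=1}^n(c_i+z_iq_i(z))$ with $\deg q_i<k$ and $|c_i|,\|q_i\|\le1$, and $\kappa=\prod_ic_i$.
\item[(II)] $N=2n$, $k=1$, $F=g_1\cdots g_n+H$ as in Lemma~\ref{lem:bilinear} with $\|H\|\le\delta_0$, and $\kappa=\det M$.
\end{itemize}
We show that for every integer $r\ge1$ there are $C,\delta_0>0$ such that, in $Q$ or $Q^2$,
\begin{equation}\label{eq:bounded}
\vol\{|F|\le\eps\}\le C\eps^{-N/r}(\eps/|\kappa|)^{1/k},\qquad 0<\eps\le1.
\end{equation}
Enlarging $C$ extends this to any bounded range of $\eps$. Case (II) with $r$ large is Lemma~\ref{lem:bilinear}. The proof uses reduction modulo a prime. The idea that Frobenius identities control singularities in characteristic zero comes from the theory of $F$-purity~\cite{HW}.

\medskip
\noindent\emph{Step 1: identities in characteristic $p$.}
Work over a commutative ring of prime characteristic $p$, and put $\nabla=\partial_1^{p-1}\cdots\partial_N^{p-1}$. This operator kills a monomial unless all its exponents are $-1$ modulo $p$. In that case, it lowers them by $p-1$ and multiplies by $(-1)^N$. For a polynomial self-map $\phi$ with Jacobian determinant $J_\phi$,
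\begin{equation}\label{eq:cartier}
\nabla\bigl(J_\phi\cdot(g\circ\phi)\bigr)=J_\phi^p\cdot\bigl((\nabla g)\circ\phi\bigr).
\end{equation}

This is the classical functoriality of the Cartier operator~\cite[Section~7]{Katz}; we recall the proof. Since $p$th powers commute with derivatives, it suffices to take a monomial $g$ with exponents at most $p-1$. If one exponent is smaller, the top form $g\,dz$ is exact. So is its pullback, and both sides vanish because $\partial_j^p=0$. For the remaining monomial, use
\[
f^{p-1}df\equiv\sum_j(\partial_jf)^py_j^{p-1}dy_j\pmod{\text{exact forms}}.
\]
This congruence holds for constants and coordinates, and passes to products by the Leibniz rule. It passes to sums because the defect is the differential of the integer polynomial $((f_1+f_2)^p-f_1^p-f_2^p)/p$. Both sides are closed forms. Wedge the congruences for the components of $\phi$ and apply $\nabla$ to obtain \eqref{eq:cartier}.

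Now suppose that $p-1=ka$ for an integer $a$. In case (I),
\begin{equation}\label{eq:splitI}
\nabla\bigl((z_1\cdots z_n)^{p-1}F^a\bigr)=(-1)^n\kappa^a.
\end{equation}
Indeed, consider a monomial of $F^a$ involving exactly $j\ge1$ variables. Setting the other variables to zero makes their factors in $F$ constant. Hence the monomial has degree at most $j(p-1)$, and its exponents cannot all be multiples of $p$. Only the constant term of $F^a$ contributes to \eqref{eq:splitI}.

In case (II),
\begin{equation}\label{eq:splitII}
\nabla\bigl((g_1\cdots g_n)^{p-1}\bigr)=\kappa^{p-1}.
\end{equation}
To see this, apply \eqref{eq:cartier} to the affine map $z\mapsto(g_l(s,z))_l$. Its Jacobian is $\Delta(s)=\det(M_{li}s_i+M''_{li})$, so $\nabla_z(g_1\cdots g_n)^{p-1}=(-1)^n\Delta^{p-1}$. Here one cancels $\Delta$ with the coefficients treated as indeterminates. The polynomial $\Delta$ is affine in each $s_i$, and its coefficient of $s_1\cdots s_n$ is $\kappa$. Applying $\nabla_s$ proves \eqref{eq:splitII}.

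\medskip
\noindent\emph{Step 2: a Jacobian bound over $\C$.}
Let $\phi:\C^N\to\C^N$ range over polynomial maps with a fixed bound on their degree and coefficients. We claim that, for suitable $C$ and $\delta_0$,
\begin{equation}\label{eq:jacobian}
|\kappa|\,\|J_\phi\|^k\le C\|F\circ\phi\|.
\end{equation}
Put $H=0$ in case (I). If the claim fails, consider the set of admissible coefficients and numbers $\sigma\in(0,1]$ satisfying
\[
\|H\|\le\sigma,\qquad \|F\circ\phi\|<\sigma|\kappa|\,\|J_\phi\|^k.
\]
It is bounded and semialgebraic, and has a limit point with $\sigma=0$. By the curve selection lemma~\cite{BCR}, there is a real-analytic arc, with parameter $\tau$, that starts at this point and lies in the set for small $\tau>0$. Write $\ord$ for the least order in $\tau$ among the coefficients of a polynomial. Along the arc,
\begin{equation}\label{eq:order}
\ord(F\circ\phi)>\ord\kappa+k\ord J_\phi,
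\end{equation}
and the right-hand side is finite. In case (II), also $\ord H>0=\ord\kappa$.

Truncating the free coefficients at a high order in $\tau$ preserves these properties. Only finitely many complex numbers now occur. Form the ring generated by them and by the inverses of the nonzero coefficients of $\kappa$ and $J_\phi$. A finitely generated subring of $\C$ maps to a field of characteristic $p$ for all but finitely many $p$. By Dirichlet's theorem, we may choose $p=ka+1$. The reduction preserves $\ord\kappa$ and $\ord J_\phi$, and cannot decrease the other orders. Hence \eqref{eq:order} still holds.

Apply \eqref{eq:cartier} to $g=(z_1\cdots z_n)^{p-1}F^a$ in case (I), and to $g=F^a$ in case (II). By \eqref{eq:splitI} and \eqref{eq:splitII}, $(\nabla g)\circ\phi$ has order $a\ord\kappa$. In case (II), this uses $\ord H>0=\ord\kappa$. Since $\nabla$ cannot lower the order in $\tau$,
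\[
\ord J_\phi+a\ord(F\circ\phi)\le p\ord J_\phi+a\ord\kappa.
\]
This contradicts \eqref{eq:order} and proves \eqref{eq:jacobian}.

\medskip
\noindent\emph{Step 3: from Jacobians to volume.}
We use the Yomdin--Gromov lemma~\cite{Gro,Bur}. It states that a semialgebraic subset of a fixed box in $\R^N$ is a union of at most $C$ images of open unit cubes of dimension at most $N$, under maps whose derivatives of orders $1,\dots,r+1$ are bounded by one. Here $C$ depends only on the box, on $r$, and on the number and degrees of the defining polynomials.

Apply this to $\{|F|\le\eps\}$, and discard the lower-dimensional cubes. Subdivide the others into $O(\eps^{-N/r})$ cubes of side at most $\eps^{1/r}$, and rescale each to the unit cube. Each resulting map $\psi$ is within $C\eps$, in the $C^1$ norm, of its Taylor polynomial $\phi$ of degree $r$. The coefficients of $\phi$ and $F$ are bounded. Hence $|F\circ\phi|\le C\eps$ on the unit cube, and so $\|F\circ\phi\|\le C\eps$. By \eqref{eq:jacobian},
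\[
|J_\psi|\le|J_\phi|+C\eps\le C(\eps/|\kappa|)^{1/k}.
\]
Summing the volumes of the images proves \eqref{eq:bounded}.\qed

\section{Proof of Lemma~\ref{lem:product}}\label{app:B}

Let $S$ be the set in the lemma, and assume $v=\vol S>0$. We replace the $P_i$ by polynomials of bounded degree, following the idea of Demailly's approximation theorem~\cite{Dem}, and then apply \eqref{eq:bounded}. No constant below depends on $\ell$ or on the $P_i$.

\medskip
\noindent\emph{Step 1: reduction of the degree.}
The Ohsawa--Takegoshi theorem~\cite{OT} gives the following. If $\varphi$ is plurisubharmonic on $\C^n$ and $e^{-\varphi}$ is integrable on $\{z_i=0\}$, there is an entire function $F_i$, equal to one on this hyperplane, such that
\[
\int_{\C^n}|F_i|^2e^{-\varphi}(1+|z_i|^2)^{-2}\le C_n\int_{\{z_i=0\}}e^{-\varphi}.
\]
Fix an integer $k\ge1$, and take $\varphi=(2k/\ell)\log|P_i|+n\log(1+|z|^2)$. Since $P_i=1$ on the hyperplane,
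\begin{equation}\label{eq:OT}
\int_{\C^n}|F_i|^2|P_i|^{-2k/\ell}(1+|z|^2)^{-n-2}\le C.
\end{equation}
The function $|P_i|^{2k/\ell}$ grows at most like $|z|^{2k}$. Thus $|F_i|^2(1+|z|^2)^{-k-n-2}$ is integrable. By orthogonality of monomials, $F_i$ is a polynomial of degree at most $k+1$.

\medskip
\noindent\emph{Step 2: the new product is small on half of $S$.}
Put
\[
W=\sum_i\Bigl(\frac1k\log|F_i|-\frac1\ell\log|P_i|\Bigr).
\]
By \eqref{eq:OT} and the arithmetic--geometric mean inequality, the integral of $e^{2kW/n}$ over any fixed ball in $\C^n$ is at most $C$. Since $\C^n=\Gamma+\mathrm i\Gamma$, there is $y\in\Gamma$ with $|y|\le v^2$ and
\begin{equation}\label{eq:shift1}
\int_Qe^{2kW(x+\mathrm iy)/n}\,dx\le Cv^{-2n}.
\end{equation}

For real scalars $\xi,\upsilon$ and complex $w$,
\[
\bigl|\log|\xi+\mathrm i\upsilon-w|-\log|\xi-w|\bigr|
\le\log\Bigl(1+\frac{|\upsilon|}{|\xi-\operatorname{Re}w|}\Bigr)
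\le\frac{|\upsilon|^{1/2}}{|\xi-\operatorname{Re}w|^{1/2}}.
\]
The integral over a bounded interval of $\xi$ is at most $C|\upsilon|^{1/2}$, uniformly in $w$. Shift one real coordinate of $\Gamma$ at a time, and factor each polynomial in that coordinate. The weights $1/k$ and $1/\ell$ offset the number of roots, so
\begin{equation}\label{eq:shift2}
\int_Q|W(x+\mathrm iy)-W(x)|\,dx\le C|y|^{1/2}\le Cv.
\end{equation}

Apply Markov's inequality to \eqref{eq:shift1} and \eqref{eq:shift2}, discarding volume at most $v/4$ each time. On a set $S'\subseteq S$ of volume at least $v/2$, we get $e^{kW}\le C_kv^{-2n^2}$. Therefore
\begin{equation}\label{eq:smallF}
|F_1\cdots F_n|\le C_kv^{-2n^2}\eps^k\quad\text{on }S'.
\end{equation}

\medskip
\noindent\emph{Step 3: conclusion.}
The polynomial $F=\prod_i(F_i/\|F_i\|)$ belongs to family (I), with $k+1$ in place of $k$ and $\kappa=\prod_i\|F_i\|^{-1}$. By compactness, $c_k\le\sup_Q|F|\le C_k$. Put $\eps'=\sup_{S'}|F|$. Then \eqref{eq:remez} and \eqref{eq:smallF} give
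\[
\eps'\ge c_kv^{n(k+1)},\qquad \eps'/\kappa\le C_kv^{-2n^2}\eps^k.
\]
Applying \eqref{eq:bounded} at the level $\eps'$ yields
\[
v^{\,1+n^2(k+1)/r+2n^2/(k+1)}\le C_{k,r}\,\eps^{k/(k+1)}.
\]
Choose first $k$ and then $r$ large in terms of $\eta$. This gives $v\le C\eps^{1-\eta}$.\qed

\end{document}
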